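\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}
\title[A converse to the Bakry--\'Emery criterion]{A converse to the Bakry--\'Emery criterion via non-reversible lifts: Potentials with bounded Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi\propto e^{-U}$ be a probability density on $\R^d$, where $U$ is smooth with bounded Hessian. We prove that $\pi$ satisfies a log-Sobolev inequality if and only if it is a marginal of the invariant law of a diffusion $dZ_t=b(Z_t)dt+\sqrt2dB_t$ on some $\R^n$ whose Bakry--\'Emery curvature is bounded below by a positive constant. The marginal is exact and the metric is Euclidean. Such a lift also exists for every smooth $U$ that is strongly convex outside a compact set. Reversible lifts, by Pr\'ekopa's theorem, exist only for strongly convex $U$. The existence results are qualitative, and we show that lifting has a cost: for a symmetric double well, a lift of dimension $n$ and curvature $\lambda$ must have $n\log(2+1/\lambda)$ exponentially large in the barrier height.
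\end{abstract}
\maketitle

\section{Introduction}
Gamma calculus turns a pointwise bound on the drift of a stochastic differential equation (SDE) into entropy dissipation and functional inequalities \cite{BE,BGL}. We study the SDE
\begin{equation}\label{SDE}
dZ_t=b(Z_t)dt+\sqrt2\,dB_t
\end{equation}
in Euclidean space. When $b=-\nabla U$, the Bakry--\'Emery criterion asks that $U$ be strongly convex, and it yields a log-Sobolev inequality for $\pi\propto e^{-U}$. The criterion is far from necessary. A double well satisfies the inequality and violates the criterion.

A given distribution is also invariant for many non-gradient drifts, and each of them has its own curvature. Arnold and Carlen \cite{AC} found the corresponding criterion; see also \cite{ACJ,BG,FJ}. Feng and Li \cite{FL} derived it, together with a second tensor, from their information Gamma calculus. They point out that any of these drifts may be used to bound the log-Sobolev constant of the given distribution, through the chain
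\begin{equation}\label{chain}
\text{positive curvature}\ \Rightarrow\ \text{Fisher information decay}\ \Rightarrow\ \text{log-Sobolev inequality}.
\end{equation}
This raises the question of which log-Sobolev inequalities can be proved by choosing a non-reversible drift.

We show that for smooth potentials with bounded Hessian all of them can, up to the value of the constant, provided that finitely many auxiliary variables may be added. If $\pi$ satisfies a log-Sobolev inequality, we construct an SDE \eqref{SDE} with positive curvature whose invariant law has $\pi$ as a marginal. After this enlargement the three properties in \eqref{chain} are equivalent. In particular, a Gibbs measure with many wells can be the stationary law of some coordinates of an SDE whose trajectories, under a common noise, approach each other at a fixed exponential rate at all times. We also treat potentials of arbitrary growth that are strongly convex at infinity, and we prove a lower bound on the cost of any such construction.

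Several lines of earlier work are related. Monmarch\'e \cite{M1} characterizes positive curvature of \eqref{SDE} by Wasserstein contraction. In \cite{M2} he observes that no constant change of metric gives positive curvature to a non-convex gradient drift, and he studies weaker, long-time contraction. Linear non-reversible drifts for Gaussian targets are optimized in \cite{LNP}. Enlarging the state space to speed up a sampler is the subject of \cite{DHN,EL}; we borrow the word \emph{lift} from there, but prescribe only the marginal. The converse results closest to ours characterize the log-Sobolev inequality by a Lyapunov condition, under a lower bound on the Hessian \cite{CG,Liu}. We know of no earlier result that recovers a pointwise positive curvature bound from the inequality.

Section \ref{sec2} states the results. Section \ref{sec3} proves the converse theorem, and Section \ref{sec4} treats potentials that are convex at infinity. Section \ref{sec5} proves the lower bound and Section \ref{sec6} gives examples. The appendix solves a divergence equation used in the constructions.

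\section{Main result}\label{sec2}
\subsection{Notations}
We write $(\cdot,\cdot)$ for the Euclidean inner product, $\jp{x}=(1+|x|^2)^{1/2}$, and $\varphi$ for the standard Gaussian density in any dimension. The letters $c,C$ denote positive constants that may change from line to line. Set
\[
\KL(p\|\pi)=\int p\log\frac p\pi\,dx,\qquad \mathcal I(p\|\pi)=\int\Big|\nabla\log\frac p\pi\Big|^2p\,dx .
\]
We say that $\pi$ satisfies LSI($\rho$) if $\KL(p\|\pi)\le\frac1{2\rho}\mathcal I(p\|\pi)$ for all smooth densities $p$.

For the generator $\Delta+(b,\nabla)$ we have $\Gamma_1(f,f)=|\nabla f|^2$ and $\Gamma_2(f,f)=\|\nabla^2f\|_{\mathrm F}^2-(\nabla b\,\nabla f,\nabla f)$. The Bakry--\'Emery condition $\Gamma_2\ge\lambda\Gamma_1$ therefore reads
\begin{equation}\label{C}
(b(z)-b(z'),z-z')\le-\lambda|z-z'|^2\qquad\text{for all }z,z'.
\end{equation}
If $\lambda>0$, then \eqref{SDE} does not explode and has a unique invariant density $\Pi$, with finite second moment. Put $\gamma=b-\nabla\log\Pi$, so that $\nabla\cdot(\Pi\gamma)=0$. The time reversal of \eqref{SDE} has drift $\nabla\log\Pi-\gamma$. Condition \eqref{C} says exactly that its Arnold--Carlen tensor satisfies
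\[
\mathfrak R_{\mathrm{AC}}=-\nabla^2\log\Pi-\tfrac12(\nabla\gamma+\nabla\gamma^\ts)\succeq\lambda\I .
\]

\subsection{Main results}
\begin{definition}
Let $\pi$ be a probability density on $\R^d$ and $\lambda>0$. A \emph{$\lambda$-lift} of $\pi$ is a smooth drift $b$ on $\R^n$, $n\ge d$, that satisfies \eqref{C} and whose invariant law has marginal $\pi$ on the first $d$ coordinates.
\end{definition}

\begin{theorem}[Converse of the Bakry--\'Emery criterion]\label{thm1}
Let $\pi\propto e^{-U}$ be a probability density, where $U\in C^\infty(\R^d)$ and $\sup\|\nabla^2U\|<\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] $\pi$ satisfies LSI($\rho$) for some $\rho>0$.
\item[(ii)] $\pi$ has a $\lambda$-lift for some $\lambda>0$.
\end{itemize}
When they hold, the lift can be chosen globally Lipschitz and of the form
\begin{equation}\label{form}
dX_t=b_0(X_t,Y_t)dt+\sqrt2\,dB_t,\qquad dY_t=-\mathbb AY_t\,dt+\sqrt2\,dB'_t,
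\end{equation}
where $X_t\in\R^d$, $\mathbb A$ is a constant matrix, and $B,B'$ are independent.
\end{theorem}

\begin{theorem}[Potentials convex at infinity]\label{thm2}
Let $U\in C^\infty(\R^d)$ satisfy $\nabla^2U\succeq\kappa\I$ outside a compact set, for some $\kappa>0$. Then $\pi\propto e^{-U}$ has a $\lambda$-lift of the form \eqref{form} for some $\lambda>0$, with $b_0(x,y)=-\nabla U(x)$ for all $x$ outside a compact set.
\end{theorem}

\begin{corollary}\label{col}
Assume either the hypotheses of Theorem \ref{thm1} together with (i), or those of Theorem \ref{thm2}. Let $\Pi$ be the invariant density of the resulting $\lambda$-lift.
\begin{itemize}
\item[(a)] Let $p_t$ be the law of the time-reversed diffusion, where $\log(p_0/\Pi)$ is smooth and bounded with bounded gradient. Then $\mathcal I(p_t\|\Pi)\le e^{-2\lambda t}\mathcal I(p_0\|\Pi)$.
\item[(b)] $\pi$ is the image of Wiener measure under a map that is $\lambda^{-1/2}$-Lipschitz in Cameron--Martin directions.
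\end{itemize}
\end{corollary}

Maps as in (b) were constructed for other classes of measures in \cite{MS}.

\begin{theorem}[Cost of a lift]\label{thm3}
Let $\pi$ be an even probability density on $\R$, and let $\mathsf p=\pi(\{x:||x|-1|>\frac14\})$. If $\pi$ has a $\lambda$-lift on $\R^n$, then
\[
n\Big(16+\log\big(1+\tfrac1\lambda\big)\Big)\ge\frac1{80\,\mathsf p}.
\]
\end{theorem}

\begin{remark}[Comparison with reversible SDEs]
If a $\lambda$-lift is reversible, then $-\nabla^2\log\Pi\succeq\lambda\I$, and Pr\'ekopa's theorem \cite{P} gives $\nabla^2U\succeq\lambda\I$. So auxiliary variables alone add nothing to the classical criterion.
\end{remark}

\begin{remark}[Comparison with Arnold--Carlen and Feng--Li]
The works \cite{AC,ACJ,FJ,FL} concern the case $n=d$. There $\nabla\cdot\gamma=(\gamma,\nabla U)$, so at a critical point of $U$ we have $\Delta U=\operatorname{tr}\mathfrak R_{\mathrm{AC}}$. A single local maximum of $U$ thus rules out $\mathfrak R_{\mathrm{AC}}\succeq\lambda\I$ for every $\gamma$, and non-reversibility alone does not suffice either. Our theorems concern $\mathfrak R_{\mathrm{AC}}$. We make no pointwise claim about the second tensor of \cite{FL}.
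\end{remark}

\begin{remark}
A $\lambda$-lift implies LSI($\lambda$). We do not claim that $\lambda$ is comparable to the optimal log-Sobolev constant. The construction uses global knowledge of $\pi$ and is not proposed as a sampling algorithm. The Hessian assumption in Theorem \ref{thm1} cannot simply be dropped, as Example \ref{ex3} shows. We do not know whether a lower bound on $\nabla^2U$ is enough.
\end{remark}

\section{Proof of Theorem \ref{thm1}}\label{sec3}
\subsection{Motivation}
The implication (i)$\Rightarrow$(ii) has three ingredients.
\begin{itemize}
\item We write $\pi$ as a mixture of strongly log-concave densities $k(\cdot,s)$ indexed by a standard Gaussian vector $s$. The log-Sobolev inequality is used here, to control the geometry of $U$ at infinity.
\item We let $s$ move as a slow Ornstein--Uhlenbeck process, and we correct the drift of $x$ so that its conditional law remains exactly $k(\cdot,s)$.
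\item The curvature matrix of the pair $(x,s)$ has large off-diagonal entries. To absorb them, we realize $s$ as a linear observable of a larger non-reversible Gaussian diffusion, whose curvature in the direction of that observable is as large as we wish.
\end{itemize}
Mixtures of strongly log-concave measures are a known tool for proving log-Sobolev inequalities; see \cite{BB}. Here the inequality is used to produce the mixture. The next definition records what the first two ingredients provide. Let $\cL=\Delta_s-(s,\nabla_s)$.

\begin{definition}
A \emph{driven representation} of $\pi$ consists of a smooth function $k=e^{-W}$ on $\R^d\times\R^q$ and a smooth map $u\colon\R^d\times\R^q\to\R^d$ such that
\begin{itemize}
\item[(D1)] $\int k(x,s)dx=1$ and $\int k(x,s)\varphi(s)ds=\pi(x)$;
\item[(D2)] $\nabla_x^2W\succeq m_0\I$ for some $m_0>0$, and $\nabla_s\nabla_xW$ is bounded;
\item[(D3)] $u$ is globally Lipschitz and $\nabla_x\cdot(ku)=\cL k$.
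\end{itemize}
\end{definition}

\subsection{Amplification of curvature}
We begin with the third ingredient.

\begin{lemma}\label{amp}
For every $N\ge1$ there are $N\times N$ matrices $A$ and $\Sigma\succ0$, a vector $v\in\R^N$ and $\alpha>0$ such that
\[
A\Sigma+\Sigma A^\ts=2\I,\qquad (v,\Sigma v)=1,\qquad A\Sigma v=\Sigma v,
\]
and
\begin{equation}\label{ampl}
(Ay,y)\ge\tfrac N4(v,y)^2+\alpha|y|^2\qquad\text{for all }y\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
Let $A_0$ have entries $1$ on the diagonal, $2$ below it and $0$ above it. With $\mathbf 1=(1,\dots,1)^\ts$, we have $(A_0y,y)=(\mathbf 1,y)^2$ and $A_0e_N=e_N$. Let $\Sigma_0$ be symmetric and tridiagonal, with
\[
(\Sigma_0)_{jj}=2j-1,\qquad(\Sigma_0)_{j,j+1}=-j .
\]
Then $A_0\Sigma_0$ is tridiagonal, with entries $1$, $-j$, $j$ in positions $(j,j)$, $(j,j+1)$, $(j+1,j)$. Hence $A_0\Sigma_0+\Sigma_0A_0^\ts=2\I$. Also $\Sigma_0\mathbf 1=Ne_N$.

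For $\delta\in[0,1]$ put $A_\delta=(A_0+\delta\I)/(1+\delta)$. All its eigenvalues equal $1$, so the equation $A_\delta\Sigma_\delta+\Sigma_\delta A_\delta^\ts=2\I$ has a unique solution, which is positive definite and smooth in $\delta$. Let $v_\delta$ be the positive multiple of $\Sigma_\delta^{-1}e_N$ with $(v_\delta,\Sigma_\delta v_\delta)=1$. Since $A_\delta e_N=e_N$, the three identities hold. Moreover $v_0=\mathbf 1/\sqrt N$ and $|v_\delta-v_0|=O(\delta)$. Therefore
\[
(A_\delta y,y)\ge\tfrac N2(v_0,y)^2+\tfrac\delta2|y|^2\ge\tfrac N4(v_\delta,y)^2+\big(\tfrac\delta2-C_N\delta^2\big)|y|^2 .
\]
Take $\delta>0$ small.
\end{proof}

\begin{remark}
Non-reversibility is essential here. If $A$ is symmetric, then $\Sigma=A^{-1}$, and \eqref{ampl} at $y=\Sigma v$ forces $N\le4$. The matrix $A_0$ is the Laguerre filter of linear systems theory. The identity $A\Sigma v=\Sigma v$ makes $(v,y)$ autonomous in reversed time, in the spirit of Burke's theorem \cite{Bu}.
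\end{remark}

\begin{proposition}\label{lift}
If $\pi$ has a driven representation, then it has a $\lambda$-lift of the form \eqref{form}, with $b_0(x,y)=(-\nabla_xW+\epsilon u)(x,s(y))$ for some $\epsilon>0$ and some linear map $s(\cdot)$.
\end{proposition}

\begin{proof}
Choose $\epsilon>0$ with $\epsilon\operatorname{Lip}(u)\le m_0/2$. Let $C_1=\sup\|\nabla_s(-\nabla_xW+\epsilon u)\|$ and apply Lemma \ref{amp} with $N\ge4C_1^2/m_0$. For $y=(y^1,\dots,y^q)\in(\R^N)^q$ set
\[
\mathbb Ay=\epsilon(Ay^1,\dots,Ay^q),\qquad s_i(y)=\sqrt\epsilon\,(v,y^i).
\]
Let $b$ be the drift of \eqref{form}. For a tangent vector $\dot z=(\dot x,\dot y)$ and $\dot s=s(\dot y)$,
\[
-(\nabla b\,\dot z,\dot z)\ge\tfrac{m_0}2|\dot x|^2-C_1|\dot x||\dot s|+\tfrac N4|\dot s|^2+\epsilon\alpha|\dot y|^2\ge\tfrac{m_0}4|\dot x|^2+\epsilon\alpha|\dot y|^2 .
\]
So \eqref{C} holds with $\lambda=\min(m_0/4,\epsilon\alpha)$.

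It remains to identify the invariant law. Let $G$ be the density under which the $y^i$ are independent centered Gaussians with covariance $\Sigma/\epsilon$. Then $s(y)$ has law $\varphi$, and the operator $L_y^*p=\Delta_yp+\nabla_y\cdot(p\,\mathbb Ay)$ annihilates $G$. Since $2\Sigma^{-1}-A=\Sigma A^\ts\Sigma^{-1}$, for any smooth $F(y)$ we get
\[
L_y^*(GF)=G\sum_{i=1}^q\Big(\Delta_{y^i}F-\epsilon(\Sigma A^\ts\Sigma^{-1}y^i,\nabla_{y^i}F)\Big).
\]
Lemma \ref{amp} gives $\Sigma^{-1}A\Sigma v=v$ and $|v|^2=(v,A\Sigma v)=1$. Hence, if $F$ depends only on $s(y)$, the right side equals $\epsilon G\,\cL F$. The density $\Pi(x,y)=k(x,s(y))G(y)$ therefore satisfies
\[
\Delta\Pi-\nabla\cdot(\Pi b)=G\big(-\epsilon\nabla_x\cdot(ku)+\epsilon\cL k\big)=0 .
\]
The SDE is well posed and does not explode, so a probability solution of its stationary Fokker--Planck equation is invariant \cite[Theorem 4.9.17]{EK}. By (D1), the $x$-marginal of $\Pi$ is $\pi$.
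\end{proof}

\subsection{Geometry of the potential at infinity}
Until Subsection \ref{main} we assume that $L=\sup\|\nabla^2U\|<\infty$ and that LSI($\rho$) holds. The first consequence is a Polyak--{\L}ojasiewicz inequality at infinity; compare \cite{CS}.

\begin{lemma}\label{growth}
After adding a constant to $U$,
\[
c\jp x^2\le U(x)\le C\jp x^2,\qquad|\nabla U(x)|^2\ge\rho\,U(x)-C .
\]
\end{lemma}

\begin{proof}
For $p=\varphi(\cdot-x)$, the Hessian bound gives $\KL(p\|\pi)\ge U(x)-C$ and $\mathcal I(p\|\pi)\le2|\nabla U(x)|^2+C$. This proves the gradient bound. By Herbst's argument \cite{BGL}, the unit ball around $x$ has $\pi$-mass at most $Ce^{-c|x|^2}$. By Jensen's inequality its mass is at least $ce^{-U(x)}$. So $U\ge c|x|^2-C$. The upper bound follows from the Hessian bound.
\end{proof}

We now work in one more dimension and write $w=(\theta,\tau)\in\R^d\times\R$. Let $\cS^j$ be the class of smooth functions or maps on $\R^{d+1}$ with $|\partial^\beta f(w)|\le C_\beta\jp w^{j-|\beta|}$ for all $\beta$. Call a diffeomorphism of $\R^{d+1}$ \emph{tame} if it and its inverse belong to $\cS^1$. The chain rule and Gronwall's inequality give the following facts.
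\begin{itemize}
\item Tame maps are bi-Lipschitz and form a group. Composition with them preserves each $\cS^j$ and the Schwartz class. The logarithms of their Jacobians lie in $\cS^0$.
\item A diffeomorphism $S\in\cS^1$ with $(\nabla S)^{-1}$ bounded is tame.
\item A vector field bounded in $\cS^1$, possibly time-dependent, has tame flow maps.
\end{itemize}

Fix an even smooth probability density $\varrho$ supported in the unit ball of $\R^d$. For $0<\eta<1$ define
\[
U_\eta(w)=\int U(\theta+\eta\jp wz)\varrho(z)dz .
\]
Changing variables so that derivatives fall on $\varrho$ shows that $U_\eta\in\cS^2$. Taylor's formula, the evenness of $\varrho$ and Lemma \ref{growth} give, with constants independent of $\eta$,
\begin{equation}\label{moll}
\begin{aligned}
|U_\eta(w)-U(\theta)|&\le C\eta^2\jp w^2,&|\nabla_\theta U_\eta(w)-\nabla U(\theta)|&\le C\eta\jp w,\\
|\partial_\tau U_\eta(w)|&\le C\eta^2\jp w,&U_\eta(w)&\ge c\eta^2\jp w^2 .
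\end{aligned}
\end{equation}

The next lemma finds coordinates in which $U$ is approximately the minimum of a Gaussian energy over the extra variable.

\begin{lemma}\label{normal}
For every $a\in(0,\frac18]$ there is a tame $S$ such that $E=\frac12|S|^2$ satisfies
\[
E(\theta,0)\le(1-a)U(\theta),\qquad E(\theta,\tau)\ge(1-3a)U(\theta)-C\qquad\text{for all }\theta,\tau .
\]
\end{lemma}

\begin{proof}
Let $S_0(w)=(\eta\theta,\ \tau+\sqrt{2U_\eta(w)})$ and $E_0=\frac12|S_0|^2$. By \eqref{moll}, $S_0\in\cS^1$ and $|\partial_\tau\sqrt{2U_\eta}|\le C\eta$. The map is triangular, so it is tame for small $\eta$. In particular $E_0\ge c_\eta\jp w^2-C_\eta$. On the cone $\mathcal C=\{|\tau|\le\eta\jp w\}$ we have $\jp w^2\le CU(\theta)$, and hence
\begin{equation}\label{cone}
|E_0(w)-U(\theta)|\le C\eta\,U(\theta)\qquad\text{on }\mathcal C,
\end{equation}
with $C$ independent of $\eta$.

Off this cone we lower $U$ by a gradient flow. Let $\chi\colon\R\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ outside $(-1,1)$. For small $\zeta>0$ let $w_t=(\theta_t,\tau)=\Phi_t(w)$ be the flow of
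\[
\dot\theta=-\chi\Big(\frac{\tau}{\zeta\jp w}\Big)\nabla_\theta U_\zeta(w),\qquad\dot\tau=0 .
\]
Each $\Phi_t$ is tame and fixes $\{\tau=0\}$ pointwise. By \eqref{moll} and Lemma \ref{growth},
\[
(\nabla U(\theta),\nabla_\theta U_\zeta(w))\ge\tfrac12|\nabla U(\theta)|^2-C\zeta^2\jp w^2\ge\tfrac\rho4\big(U(\theta)-C_0(1+\zeta^2\tau^2)\big)
\]
for all small $\zeta$, with $C_0$ independent of $\zeta$. Writing $\chi_t$ for the value of the cutoff at $w_t$, Gronwall's inequality yields
\[
U(\theta_t)\le C_0(1+\zeta^2\tau^2)+U(\theta)\exp\Big(-\frac\rho4\int_0^t\chi_{t'}\,dt'\Big).
\]
In particular $\jp{w_t}\le C_2\jp w$, with $C_2$ independent of $t\ge 0$ and $\zeta$. If $\zeta\le\eta/C_2$ and $w\notin\mathcal C$, then $\chi_t=1$ for all $t\ge0$. Taking $\zeta$ small and $t$ large, both depending on $\eta$, we obtain for all $w$
\[
U(\theta_t)\le U(\theta)1_{\mathcal C}(w)+\eta c_\eta\jp w^2+C_0\le(1+C\eta)E_0(w)+C'_\eta .
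\]
By this bound and \eqref{cone}, the map $S=\sqrt{1-2a}\;S_0\circ\Phi_t^{-1}$ has both properties once $\eta$ is small in terms of $a$.
\end{proof}

\subsection{A Gaussian mixture of log-concave densities}
Call a smooth function $V(x,w)$ on $\R^d\times\R^{d+1}$ \emph{regular} if there are constants $\Lambda,R$ such that $V-\Lambda|x|^2$ depends only on $w$ in the region $|x|\ge R\jp w$, and everywhere
\begin{equation}\label{reg}
|\partial_x^\alpha\partial_w^\beta(V-\Lambda|x|^2)|\le C_\beta\jp w^{2-|\alpha|-|\beta|}\qquad\text{for }|\alpha|\le2\text{ and all }\beta .
\end{equation}
Regularity is preserved by tame changes of $w$ and by adding a function of $w$ in $\cS^2$. Let $\phi_m$ be the centered Gaussian density on $\R^d$ with covariance $\I/m$.

\begin{proposition}\label{mix}
There are $m>0$ and a function $k=e^{-W}$ on $\R^d\times\R^{d+1}$ satisfying (D1), with $W$ regular and $\nabla_x^2W\succeq\frac m2\I$. Moreover, for some $T\in\cS^1$, some Schwartz function $\sigma$ and some $\delta_0,R_0>0$,
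\begin{equation}\label{valley}
k(x,s)=e^{\sigma(s)}\phi_m(x-T(s))\quad\text{on }\mathcal V=\{|s|>R_0,\ |x-T(s)|<\delta_0\jp s\}.
\end{equation}
\end{proposition}

\begin{proof}
We build two joint densities, each having one of the two required marginals. We then take a smooth minimum of them and repair the small errors.

\smallskip\noindent\textbf{Step 1: two joint densities.}
Put $K=L+1$, $h=1/(K+L)$ and $a=\min(1,h\rho)/8$. Take $S$ and $E$ from Lemma \ref{normal}. For $m\in(0,1)$ let $T(w)=\theta-h\nabla_\theta U_m(w)$, which lies in $\cS^1$, and define
\begin{align*}
V_1(x,w)&=E(w)-\log|\det\nabla S(w)|+\tfrac m2|x-T(w)|^2+\text{const},\\
V_2(x,w)&=U(x)+\tfrac K2|x-\theta|^2+\tfrac m2\tau^2+\text{const}.
\end{align*}
The constants are chosen so that
\[
e^{-V_1}=\nu_0(w)\,\phi_m(x-T(w)),\qquad e^{-V_2}=\pi(x)\,g(w-\bar x).
\]
Here $\bar x=(x,0)$, $\nu_0=(\varphi\circ S)|\det\nabla S|$, and $g$ is a centered Gaussian density on $\R^{d+1}$. Both functions satisfy $\nabla^2_xV_i\succeq m\I$.

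The conditional mass of $e^{-V_1}$ sits near $x=T(w)$, and that of $e^{-V_2}$ sits near $w=\bar x$. We claim that, far from the origin, each $V_i$ is the larger of the two near its own set. At the point $x=\theta-h\nabla U(\theta)$,
\[
U(x)+\tfrac K2|x-\theta|^2\le U(\theta)-\tfrac h2|\nabla U(\theta)|^2\le(1-4a)U(\theta)+C .
\]
By \eqref{moll}, $T(w)$ is within $Cm\jp w$ of that point. Lemma \ref{normal} gives $E-(1-4a)U(\theta)\ge aE-C\ge c\jp w^2-C$, as well as $U(x)-E(\bar x)\ge aU(x)\ge c\jp x^2$. Consequently
\begin{align*}
(V_1-V_2)(T(w),w)&\ge(c-Cm)\jp w^2-C_m,\\
(V_2-V_1)(x,\bar x)&\ge(c-Cm)\jp x^2-C_m,
\end{align*}
where $c$ and $C$ do not depend on $m$. Fix $m$ with $Cm<c$. The gradient of $V_1-V_2$ is $O(\jp x+\jp w)$. Hence there are $\delta\in(0,\frac14)$ and $R_1$ such that
\begin{align}
V_1-V_2&\ge\delta\jp w^2&&\text{if }|x-T(w)|\le\delta\jp w\text{ and }|w|\ge R_1,\label{sep1}\\
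V_2-V_1&\ge\delta\jp w^2&&\text{if }|w-\bar x|\le2\delta\jp x\text{ and }|x|\ge R_1.\label{sep2}
\end{align}

\smallskip\noindent\textbf{Step 2: gluing.}
For $\ell\ge1$ let $\Omega_\ell=\{|w-\bar x|\le\delta\jp x+\ell\}$. Outside a compact set, $\Omega_\ell$ lies in the region of \eqref{sep2}. So there is $0\le\xi_\ell\in C_c^\infty(\R^{d+1})$ with
\[
V_2\ge V_1-\xi_\ell(w)+\delta\jp w^2\qquad\text{on }\Omega_\ell .
\]
Fix $\Lambda\ge1$, independent of $\ell$, with $V_1,V_2\le\frac\Lambda2|x|^2+C\jp w^2$. Put $V_3=\Lambda|x|^2-\Lambda_\ell\jp w^2$, with $\Lambda_\ell$ so large that
\[
V_3\le\min(V_1-\xi_\ell,V_2)-\delta\jp w^2\qquad\text{on }\Omega_\ell\cup\{|x-T(w)|\le\delta\jp w\}.
\]
This is possible because $|x|\le C_\ell\jp w$ on that set.

Let $\mu$ be a smooth convex function on $\R$ equal to $\max(t,0)$ for $|t|\ge1$. Define a smooth maximum by
\[
F_1\vee F_2=F_1+\delta\jp w^2\mu\Big(\frac{F_2-F_1}{\delta\jp w^2}\Big).
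\]
It lies between $\max(F_1,F_2)$ and $\max(F_1,F_2)+\delta\jp w^2$, and it equals $\max(F_1,F_2)$ where $|F_1-F_2|\ge\delta\jp w^2$. Also $0\le\mu'\le1$ and
\begin{equation}\label{hessmax}
\nabla_x^2(F_1\vee F_2)=(1-\mu')\nabla_x^2F_1+\mu'\nabla_x^2F_2+\frac{\mu''}{\delta\jp w^2}\big(\nabla_x(F_2-F_1)\big)^{\otimes2}.
\end{equation}
Set $V=((V_1-\xi_\ell)\vee V_2)\vee V_3$. Then $\nabla_x^2V\succeq m\I$ and $V\ge\max(V_1-\xi_\ell,V_2)$. Moreover,
\begin{itemize}
\item $V=V_1$ when $|x-T(w)|\le\delta\jp w$ and $|w|$ is large;
\item $V=V_2$ on $\Omega_\ell$;
\item $V=V_3$ when $|x|\ge R\jp w$, for some $R$.
\end{itemize}
On $\{|x|\le R\jp w\}$ each $V_i$ satisfies the bounds \eqref{reg}, and by the chain rule so does $V$. Thus $V$ is regular. Finally, $\xi_\ell$ and $\Lambda_\ell$ do not affect the $x$-derivatives of the three glued functions. By \eqref{hessmax},
\begin{equation}\label{unif}
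|\nabla_xV|^2+\|\nabla_x^2V\|\le C(\jp x+\jp w)^2,\qquad\text{with $C$ independent of }\ell .
\end{equation}

\smallskip\noindent\textbf{Step 3: the $x$-marginal.}
We have $\int e^{-V}dw=\pi(x)(1-\varepsilon(x))$, where
\[
\varepsilon(x)=\int(1-e^{V_2-V})\,g(w-\bar x)\,dw\ge0 .
\]
This function is smooth, because all $x$-derivatives of $V$ grow polynomially in $w$, locally uniformly in $x$. The integrand vanishes on $\Omega_\ell$. By \eqref{unif} and $V\ge V_2$, its $x$-derivatives of order at most two are bounded by $C(\jp x+\jp w)^2g(w-\bar x)$. Hence
\[
|\partial^\alpha\varepsilon(x)|\le Ce^{-c(|x|^2+\ell^2)},\qquad|\alpha|\le2,
\]
with constants independent of $\ell$. Let $\psi$ be a smooth probability density supported in the unit ball of $\R^{d+1}$, and put
\[
p(x,w)=e^{-V(x,w)}+\pi(x)\varepsilon(x)\psi(w-\bar x).
\]
Its $x$-marginal is exactly $\pi$. The added term is supported in $\Omega_\ell$, where $V=V_2$, so
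\[
\widetilde V:=-\log p=V-\log\big(1+\varepsilon(x)\,(\psi/g)(w-\bar x)\big).
\]
Fix $\ell$ so large that $\nabla_x^2\widetilde V\succeq\frac m2\I$. Then $\widetilde V$ is regular and $\widetilde V\ge V_1-C$. For large $|w|$ the region of \eqref{sep1} is disjoint from $\Omega_\ell$, so $\widetilde V=V_1$ there.

\smallskip\noindent\textbf{Step 4: the $w$-marginal.}
Let $\nu(w)=\int p(x,w)dx$. Then
\[
\frac{\nu(w)}{\nu_0(w)}-1=\int(e^{V_1-\widetilde V}-1)\,\phi_m(x-T(w))\,dx .
\]
Each $w$-derivative of the integrand is bounded by a power of $\jp x+\jp w$ times $C\phi_m(x-T(w))$. For large $|w|$ the integrand vanishes when $|x-T(w)|\le\delta\jp w$. So $\nu/\nu_0-1$ is a Schwartz function. It follows that $S$ pushes $\nu$ to $(1+f_0)\varphi$, where $f_0$ is Schwartz, $\int f_0\varphi=0$ and $\inf(1+f_0)>0$.

We remove $f_0$ by Moser's method \cite{Mo}. Lemma \ref{div}(c) gives a Schwartz vector field $u_*$ with $\nabla\cdot(\varphi u_*)=f_0\varphi$. The flow of $u_*/(1+(1-t)f_0)$, $0\le t\le1$, transports the densities $(1+(1-t)f_0)\varphi$. Its time-one map $\Psi$ is tame. Thus $\Xi=(\Psi\circ S)^{-1}$ is tame and pushes $\varphi$ to $\nu$. Define
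\[
k(x,s)=p(x,\Xi(s))/\nu(\Xi(s)).
\]
Then (D1) holds, and $W=-\log k$ is regular because $\log\nu\in\cS^2$. Formula \eqref{valley} holds with $T\circ\Xi$ in place of $T$ and with $\sigma=\log(\nu_0/\nu)\circ\Xi$.
\end{proof}

\subsection{The drift correction}
\begin{lemma}\label{corr}
The function $k$ of Proposition \ref{mix} is part of a driven representation, and $\nabla_xW$ is globally Lipschitz in $(x,s)$.
\end{lemma}

\begin{proof}
The Lipschitz bound and (D2) follow from Proposition \ref{mix}. We construct $u$. Write $r=\jp s$ and
\[
f=\frac{\cL k}{k}=|\nabla_sW|^2+(s,\nabla_sW)-\Delta_sW .
\]
By \eqref{reg}, $|f|\le Cr^2$ and $|\nabla_{x,s}f|\le Cr$.

For the translated Gaussian $k_0=\phi_m(x-T(s))$, direct differentiation gives
\[
\cL k_0=\nabla_x\cdot(k_0u_0),\qquad u_0=-\cL T-m\,\nabla T\,\nabla T^\ts(x-T).
\]
Let $\chi\in C_c^\infty(\R^d)$ equal $1$ on the ball of radius $\delta_0$, and put $u_1=\chi((x-T)/r)\,u_0$. This field is supported in $\{|x|\le Cr\}$. Since $T\in\cS^1$, its derivatives of order $j$ in $(x,s)$ are $O(r^{1-j})$. So $u_1$ is Lipschitz, and the remainder
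\[
f_1=f-k^{-1}\nabla_x\cdot(ku_1)=f-\nabla_x\cdot u_1+(u_1,\nabla_xW)
\]
again satisfies $|f_1|\le Cr^2$ and $|\nabla_{x,s}f_1|\le Cr$. On $\mathcal V$ we have $k=e^\sigma k_0$, and hence
\[
f_1=\cL\sigma+|\nabla\sigma|^2+2m(\nabla T\,\nabla\sigma,\,x-T).
\]
As $\sigma$ is Schwartz, $f_1$ and its gradient are bounded on $\mathcal V$. Outside $\mathcal V$ we have $r\le C\jp{x-T}$. Therefore, everywhere,
\[
|f_1|\le C\jp{x-T(s)}^2,\qquad|\nabla_{x,s}f_1|\le C\jp{x-T(s)} .
\]
Also $\int f_1k\,dx=\cL\int k\,dx=0$, and $\nabla_xW(T(s),s)=0$ for large $|s|$. For $s$ bounded and $|x|$ large, $W-\Lambda|x|^2$ and $f_1$ depend only on $s$. Since $T$ is Lipschitz, Lemma \ref{div}(b) applies in the variable $y=x-T(s)$. It gives a smooth Lipschitz field $u_2$ with $\nabla_x\cdot(ku_2)=kf_1$. Then $u=u_1+u_2$ satisfies (D3).
\end{proof}

\subsection{Main proof}\label{main}
We first recall two standard consequences of \eqref{C}; see \cite{BG,M1}. Two solutions with the same noise satisfy $|Z_t-Z_t'|\le e^{-\lambda t}|Z_0-Z_0'|$. Hence the semigroup obeys $|\nabla P_tF|\le e^{-\lambda t}P_t|\nabla F|$, and the Cauchy--Schwarz inequality gives, for $F>0$,
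\begin{equation}\label{fisher}
\int\frac{|\nabla P_tF|^2}{P_tF}\,d\Pi\le e^{-2\lambda t}\int\frac{|\nabla F|^2}{F}\,d\Pi .
\end{equation}
Next, for a two-sided Brownian motion $B$, the solutions started from the origin at time $-t'$ converge as $t'\to\infty$. The limit $\mathcal Z_t(B)$ is a stationary solution that depends only on the increments of $B$ before time $t$.

\begin{proof}[Proof of Theorem \ref{thm1}]
Assume (i). Lemma \ref{corr} and Proposition \ref{lift} give a $\lambda$-lift of the form \eqref{form}. It is globally Lipschitz because $\nabla_xW$ and $u$ are.

Assume (ii). The left side of \eqref{fisher} is the entropy dissipation of $P_tF$. Integrating in $t$ gives LSI($\lambda$) for $\Pi$. This is the Bakry--\'Emery argument, which does not need reversibility \cite{AC,BG}. Restricting to functions of the first $d$ coordinates gives LSI($\lambda$) for $\pi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{col}]
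For the time reversal, $p_t/\Pi=P_t(p_0/\Pi)$, so (a) is \eqref{fisher}. For (b), take the first $d$ coordinates of $\mathcal Z_0(B)$. By \eqref{C}, shifting $B$ by a Cameron--Martin path $\omega$ moves $\mathcal Z_0$ by at most $\sqrt2\int_{-\infty}^0e^{\lambda t}|\dot\omega_t|dt\le\lambda^{-1/2}\|\dot\omega\|_{L^2}$.
\end{proof}

\section{Potentials convex at infinity}\label{sec4}
In this case the densities $k(\cdot,s)$ can be taken equal to $\pi$ outside a compact set, so the growth of $U$ plays no role.

\begin{proof}[Proof of Theorem \ref{thm2}]
Write $\kappa=4m$. Suppose that $\nabla^2U\succeq4m\I$ for $|x|\ge R_0$ and that $\nabla^2U\succeq-L\I$ everywhere, with $L\ge0$. Let $\nu_0$ be the centered Gaussian law with covariance $(L+5m)\I$, conditioned on a centered closed cube $Q\subset\R^d$. The function $H(x)=\log\int e^{(\theta,x)}d\nu_0(\theta)$ is convex with bounded gradient. For $Q$ large, $\nabla^2H\succeq(L+4m)\I$ on $\{|x|\le R_0\}$.

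Let $\chi\colon\R^d\to[0,1]$ be smooth, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. For $R\ge R_0$ put $F(x)=\chi(x/R)x$ and
\[
h_0(x,\theta)=z(\theta)^{-1}\exp\big((\theta,F(x))-H(F(x))\big),\qquad\nu=z\nu_0,
\]
where $z(\theta)$ is chosen so that $\int h_0\,d\pi=1$. Then $\nu$ is a probability measure and $\int h_0\,d\nu=1$ for every $x$. Since $\nabla^2F=O(1/R)$, for a fixed large $R$ we have
\[
-\nabla_x^2\log(\pi h_0)=\nabla^2U+\nabla F^\ts\,\nabla^2H(F)\,\nabla F+O(1/R)\succeq3m\I .
\]
For $|x|\ge2R$, the function $h_0=1/z(\theta)$ does not depend on $x$. Fix $\psi\in C_c^\infty(\R^d)$ with $\int\psi\,d\pi=1$. For $R'>2R$ put
\[
h_1=1+\chi(x/R')(h_0-1),\qquad\varepsilon(\theta)=\int h_1\,d\pi-1,\qquad h=h_1-\varepsilon(\theta)\psi(x).
\]
We have $\int h_1\,d\nu=1$, so $\int\varepsilon\,d\nu=0$. Thus $\int h\,d\pi=\int h\,d\nu=1$, and $h=1$ for $x$ outside a compact set. The function $h_1$ is bounded above and below by positive constants independent of $R'$. As $R'\to\infty$, $\varepsilon\to0$ uniformly, and so do the first two $x$-derivatives of $h_1$ on $\{|x|\ge R'\}$. For large $R'$ we therefore have $\inf h>0$ and $-\nabla_x^2\log(\pi h)\succeq m\I$.

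The density of $\nu$ is smooth and positive on $Q$. So the Knothe--Rosenblatt map from the uniform law on $[0,1]^d$ to $\nu$ is smooth up to the boundary. Compose it with the Gaussian distribution function in each coordinate. This gives a map $\theta(s)$ that pushes $\varphi$ to $\nu$, and $\theta$ and $\cL\theta$ are bounded with all their derivatives.

Now $k(x,s)=\pi(x)h(x,\theta(s))$ satisfies (D1) and (D2). The function $\cL k$ is bounded in $C^1$, is supported in a fixed compact set of $x$, and has zero integral in $x$. Let $J$ be given by Lemma \ref{div}(a). Then $u=J/k$ satisfies (D3), and Proposition \ref{lift} finishes the proof.
\end{proof}

\section{The cost of a lift}\label{sec5}
We drive two stationary solutions with nearly equal noises. With a certain probability they lie in different wells, and then their midpoint lies on the barrier. By \eqref{C} the midpoint is almost a solution, so the barrier must carry mass. The proof uses the rotation argument of \cite{KO} and coupling by change of measure as in \cite{ATW}.

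\begin{proof}[Proof of Theorem \ref{thm3}]
Let $B,\tilde B$ be independent two-sided Brownian motions in $\R^n$. Let $j\ge1$ be an integer, and choose $\vartheta$ so that $2j\vartheta$ is a right angle. Then $\vartheta\le1/j$. Put
\[
Z^\pm_t=\mathcal Z_t(\cos\vartheta\,B\pm\sin\vartheta\,\tilde B),\qquad M_t=\tfrac12(Z^+_t+Z_t^-).
\]
Rotating the noise $j$ times through the angle $2\vartheta$ produces an independent solution. Its first coordinate has the opposite sign with probability $\frac12$. By the union bound, the first coordinates of $Z_t^+$ and $Z_t^-$ have opposite signs with probability at least $\frac1{2j}$. Hence the first coordinate of $M_t$ satisfies
\begin{equation}\label{mid}
\mathbb P\big(|M_t^1|\le\tfrac14\big)\ge\tfrac1{2j}-2\mathsf p .
\end{equation}

Let $g_t=-(b(Z_t^+)-b(Z_t^-),Z_t^+-Z_t^-)$, so that $g_t\ge\lambda|Z_t^+-Z_t^-|^2$. It\^o's formula and stationarity give $\E g_t=4n\sin^2\vartheta\le4n\vartheta^2$. With $\bar b_t=\frac12(b(Z_t^+)+b(Z_t^-))$ we have $dM_t=\bar b_tdt+\sqrt2\cos\vartheta\,dB_t$. For every $z$,
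\begin{equation}\label{enl}
(\bar b_t-b(z),M_t-z)=\tfrac12\sum_\pm(b(Z_t^\pm)-b(z),Z_t^\pm-z)+\tfrac14g_t\le\tfrac14g_t .
\end{equation}

Set $t_0=1/\lambda$ and $r_t=1+t_0-t$. On $[0,t_0]$ solve
\[
d\tilde Z_t=\Big(b(\tilde Z_t)+\frac{M_t-\tilde Z_t}{r_t}\Big)dt+\sqrt2\,dB_t,\qquad\tilde Z_0=Z_0^+ .
\]
Let $D_t=\E|M_t-\tilde Z_t|^2$. Then $D_0\le n\vartheta^2/\lambda\le n\vartheta^2r_0$, and by \eqref{enl},
\[
\dot D_t\le-\frac{2D_t}{r_t}+\frac12\E g_t+2n(1-\cos\vartheta)^2\le-\frac{2D_t}{r_t}+4n\vartheta^2 .
\]
Comparison gives $D_t\le4n\vartheta^2r_t$. Since $\tilde Z_0$ has law $\Pi$, Girsanov's theorem yields
\[
\KL(\operatorname{Law}\tilde Z_{t_0}\|\Pi)\le\frac14\int_0^{t_0}\frac{D_t}{r_t^2}\,dt\le n\vartheta^2\log(1+t_0).
\]
The set $\mathcal B=\{|z^1|<\frac34\}$ has $\Pi(\mathcal B)\le\mathsf p$. The entropy inequality applied to its indicator gives
\[
\mathbb P(\tilde Z_{t_0}\in\mathcal B)\le n\vartheta^2\log(1+t_0)+\log(1+(e-1)\mathsf p)\le n\vartheta^2\log(1+t_0)+2\mathsf p .
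\]
By \eqref{mid} and Chebyshev's inequality, the same probability is at least $\frac1{2j}-2\mathsf p-16n\vartheta^2$. With $\ell=16+\log(1+1/\lambda)$ we conclude that $\frac1{2j}\le4\mathsf p+n\ell/j^2$. Take $j=\lceil4n\ell\rceil\le5n\ell$. Then $\mathsf p\ge\frac1{16j}\ge\frac1{80n\ell}$.
\end{proof}

\section{Examples}\label{sec6}
We use the Bobkov--G\"otze criterion \cite{BoG}: an even positive density $\pi$ on $\R$ satisfies a log-Sobolev inequality if and only if
\begin{equation}\label{BGc}
\sup_{x>0}\ \pi([x,\infty))\,\log\frac1{\pi([x,\infty))}\int_0^x\frac{dt}{\pi(t)}<\infty .
\end{equation}

\begin{example}[Double well]
Let $U(x)=\beta(x^2-1)^2$ with $\beta\ge1$. Theorem \ref{thm2} gives a lift for every $\beta$. Here $\mathsf p\le Ce^{-\beta/6}$, so by Theorem \ref{thm3} every lift satisfies
\[
n\log(2+1/\lambda)\ge c\,e^{\beta/6}.
\]
Either the dimension is exponentially large in $\beta$, or the curvature is doubly exponentially small.
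\end{example}

\begin{example}[Non-convexity at all scales]
Let $U(x)=\jp x^2(1+\frac15\sin t)$, where $t=5\log\jp x$. Then $U''$ is bounded, and $U'(x)/x=2+\frac25\sin t+\cos t\ge\frac12$. Hence \eqref{BGc} holds, and Theorem \ref{thm1} gives a lift. On the other hand, $U''\le-1$ on arbitrarily long intervals. So $U$ is not a bounded perturbation of any convex function.
\end{example}

\begin{example}[Unbounded Hessian]\label{ex3}
Let $\pi\propto h\varphi$, where $h$ is smooth and even. Assume $h=1$ outside the intervals $||x|-j|\le e^{-2j}$, $j\ge1$, and $e^{-j}=h(j)\le h\le1$ on them. For large $x$ the tail of $\pi$ and the integral in \eqref{BGc} are comparable to their Gaussian values, so a log-Sobolev inequality holds. However, $\pi(j)/\pi([j,\infty))\to0$. If $\pi$ had a lift, the proof of Corollary \ref{col}(b) and the Gaussian isoperimetric inequality would bound this ratio from below. So $\pi$ has no lift.
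\end{example}

\section*{Appendix: Lipschitz solutions of a weighted divergence equation}
Part (b) below integrates along rays, as in Bogovski\u{\i}'s formula \cite{Bo}. All functions are smooth in $(y,s)\in\R^d\times\R^q$, and all bounds are uniform in $s$ unless stated otherwise.

\begin{lemma}\label{div}
\begin{itemize}
\item[(a)] Suppose that $g$ is bounded in $C^1(\R^{d+q})$, vanishes for $y$ outside a fixed cube, and has $\int g\,dy=0$. Then $g=\nabla_y\cdot J$ for a smooth $J$ that is bounded in $C^1(\R^{d+q})$ and vanishes for $y$ outside a fixed cube.
\item[(b)] Suppose that $\nabla_y^2W\succeq m\I$ with $m>0$, that $\nabla_yW$ is Lipschitz in $(y,s)$, and that $\nabla_yW(0,s)$ is bounded. Suppose that
\[
|f|\le C\jp y^2,\qquad|\nabla_{y,s}f|\le C\jp y,\qquad\int fe^{-W}dy=0,
\]
and that all derivatives of $W$ and $f$ grow at most polynomially in $y$, locally uniformly in $s$. Then $\nabla_y\cdot(e^{-W}u)=e^{-W}f$ for a smooth $u$ that is Lipschitz in $(y,s)$.
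\item[(c)] If in (b) there is no parameter, $W=|y|^2/2$ and $f$ is Schwartz, then $u$ can be taken Schwartz.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Fix $\psi\in C_c^\infty(\R)$ with integral one. Let
\[
g_i=\psi(y_1)\cdots\psi(y_i)\int g\,dy_1\cdots dy_i ,
\]
so that $g_0=g$ and $g_d=0$. The function $g_{i-1}-g_i$ has zero integral in $y_i$. Take $J_i$ to be its primitive in $y_i$ that vanishes at $-\infty$.

(b) Subtracting a function of $s$, we may assume $W(0,s)=0$. Then $W$ and $\nabla_{y,s}W$ are bounded for $y$ in bounded sets. Choose $R\ge1$ such that $(y,\nabla_yW)\ge\frac m2|y|^2$ for $|y|\ge R$. For such $y$ and for $t\ge1$, the difference $D_t=W(ty,s)-W(y,s)$ satisfies
\[
D_t\ge\tfrac m4(t^2-1)|y|^2,\qquad|\nabla_{y,s}D_t|\le C(t^2-1)|y| .
\]
The second bound uses the Lipschitz property of $\nabla_yW$ and $|\nabla_yW|\le C\jp y$. Define the smooth function
\[
a(y,s)=-\int_1^\infty t^{d-1}f(ty,s)\,e^{-D_t}\,dt .
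\]
Then
\[
\nabla_y\cdot(e^{-W}ay)=-\int_1^\infty\partial_t\big(t^d(fe^{-W})(ty,s)\big)dt=fe^{-W}.
\]
For $j=0,1$ and $|y|\ge R$,
\[
\int_1^\infty t^{d+1}(t^2-1)^je^{-\frac m4(t^2-1)|y|^2}dt\le C|y|^{-2-2j}.
\]
Hence $|a|\le C$ and $|\nabla_{y,s}a|\le C/|y|$. Let $\chi(y)$ be smooth, equal to $0$ for $|y|\le2R$ and to $1$ for $|y|\ge3R$. Then $\chi ay$ is Lipschitz in $(y,s)$. The remainder
\[
g=e^{-W}f-\nabla_y\cdot(e^{-W}\chi ay)=e^{-W}\big((1-\chi)f-a\,(y,\nabla\chi)\big)
\]
satisfies the assumptions of (a). Take $u=\chi ay+e^WJ$.

(c) Differentiating the formula for $a$ shows that all its derivatives decay faster than any power of $|y|$.
\end{proof}

\end{document}
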